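\documentclass[11pt,fleqn]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\tO}{\widetilde O}
\title{Inference for sparse Cox models after arbitrary variable selection:\\ a model-based permutation method and its efficiency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval reported after variable selection should cover its coefficient conditionally on the variable having been selected. We construct such intervals in Cox regression for any selection algorithm that can be rerun, including the Cox--Lasso tuned by cross-validation or AIC. The algorithm sees all $n$ subjects, without added noise. Afterwards, outcomes are permuted along a random path determined by a plug-in Cox model, and selection is repeated along the path. We assume bounded, well-conditioned covariates, a bounded linear predictor, a finite horizon, covariate-independent censoring, and at most $\sqrt n/L^3$ nonzero coefficients among $p$, where $L\ge\log(np)$. Conditional coverage is then asymptotically at least nominal, uniformly over algorithms that select the variable with probability at least $e^{-L}$. No beta-min condition is needed, and no smoothness of the baseline hazard or censoring law. If the permutation model has a bounded influence function, coverage is asymptotically exact, and the length is $O_p(n^{-1/2})$ when the selection probability is bounded below. For fixed $p$ and atomless censoring, we prove a matching efficiency bound, in the worst case over algorithms that select with probability tending to one. The optimal variance can exceed the partial-likelihood variance and can be infinite. If censoring may depend freely on the covariates, validity for all algorithms is in general incompatible with root-$n$ length.
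\end{abstract}

\noindent\textbf{Keywords:} Cox regression; High-dimensional inference; Permutation; Post-selection inference; Semiparametric efficiency.

\section{Introduction}

The proportional hazards model (Cox, 1972) is often fitted after variables have been chosen by the Lasso (Tibshirani, 1997), with a penalty tuned on the same data. Since an interval for $\beta_j^\circ$ is reported only when $j$ belongs to the selected set $\widehat M$, the relevant criterion is the selection-conditional coverage
\[
\Pp(\beta_j^\circ\in \mathrm{CI}_j\mid j\in\widehat M).
\]

Schemet, Groll and Friedrich-Welz (2026a) study this criterion for a model-based bootstrap in the sense of Hjort (1985). They generate data from the post-Lasso refit, the Breslow estimator and a censoring plug-in, and keep $\widehat M$ fixed. Their theorem assumes that the true support is selected with probability tending to one, so that conditioning has no effect in the limit. Practical tuning rules, and inference that accounts for the whole selection workflow, are left open. In later simulations, the nominal 90\% intervals had coverage below 80\% in 28 of 32 settings, and repeating the selection improved matters (Schemet et al., 2026b). However, the conditional distribution of a post-selection estimator cannot in general be estimated uniformly consistently (Leeb and P\"otscher, 2006).

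In Gaussian regression, exact conditional intervals are obtained by restricting the response to a line and truncating a normal law to the part of the line on which selection occurs (Fithian et al., 2014; Lee et al., 2016; Liu et al., 2018; Le Duy and Takeuchi, 2022). Taylor and Tibshirani (2018) adapt this to the Cox--Lasso with a fixed penalty through a normal approximation. Other methods for non-Gaussian data add noise to the selection or withhold data from it (Tian and Taylor, 2018; Panigrahi, 2023; Perry et al., 2026). Closest in aim are Markovic et al.\ (2019) and Liu et al.\ (2022), who rerun a general algorithm. The guarantee in the latter paper assumes that selection depends on an asymptotically normal summary statistic, through a Lipschitz selection probability that can be learned accurately. Debiased Cox estimators allow $p\gg n$, but their guarantees are unconditional (Fang et al., 2017; Yu et al., 2021; Van Lancker et al., 2021).

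This manuscript places no structural assumption on the selection algorithm. Under the boundedness and sparsity conditions of Section~\ref{sec:theory}, we prove three results.
\begin{enumerate}
\item With covariate-independent censoring, a model-based permutation method has asymptotically valid conditional coverage. The dimension may exceed $n$, and the selection probability may be as small as $e^{-L}$, which allows any fixed negative power of $np$ (Theorem~\ref{thm:cov}).
\item If a bounded influence function exists and the selection probability is bounded below, the intervals have root-$n$ length. If that probability tends to one, they reduce to Wald intervals (Theorem~\ref{thm:len}).
\item For fixed $p$ and atomless censoring, the variance of these Wald intervals is the best that a method valid for all algorithms can guarantee. It can be larger than the classical Cox bound. If covariate-dependent censoring must be allowed for, and censoring occurs throughout follow-up, no finite variance can be guaranteed (Theorem~\ref{thm:low}).
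\end{enumerate}
Thus non-informative censoring, which the partial likelihood ignores, cannot be ignored after arbitrary selection.

Several ingredients are borrowed. Removing nuisance functions by conditioning on unordered outcomes goes back to Kalbfleisch (1978); see also Liang and Qin (2000), Ning et al.\ (2017) and Berrett et al.\ (2020). Barber and Janson (2022) resample from a plug-in model after conditioning on nuisance information. Our weights follow the idea of Javanmard and Montanari (2014), and placing the data at a random position in a two-sided chain is due to Besag and Clifford (1989). The lower bound uses the secret-sharing scheme of Shamir (1979).

Section~\ref{sec:methods} describes the procedure and Section~\ref{sec:theory} gives the theorems and proofs. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:disc} discusses limitations.

\section{Methods}\label{sec:methods}

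\subsection{Cox regression and variable selection}

We observe $n$ independent copies of $(X,O)$, where $X\in\mathbb R^p$, $O=(W,\delta)$, $W=T\wedge C$ and $\delta=\mathbf 1(T\le C)$. The event time satisfies
\[
\Pp(T>t\mid X)=\exp\{-\Lambda_0(t)e^{X^\top\beta^\circ}\},
\]
and the finite censoring time $C$ is independent of $T$ given $X$. The function $\Lambda_0$ is continuous, vanishes at zero, and is constant after a horizon $\tau$. The last requirement is vacuous under administrative censoring $C\le\tau$. Otherwise it means that events occur only up to $\tau$, with $T=\infty$ allowed. Write $X^{(j)}$ for the $j$th covariate, and put
\[
\eta=X^\top\beta^\circ,\qquad U=\Lambda_0(W),\qquad R=\delta-Ue^\eta .
\]

A \emph{selection rule} is any measurable map from the data and an independent seed to a set $\widehat M\subset\{1,\dots,p\}$. The seed may, for example, determine cross-validation folds. We fix $j$ and write $S=\{j\in\widehat M\}$.

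Suppose that $C$ is independent of $(X,T)$, with distribution function $F_C$. The law of $O$ given $X=x$ is then $e^{\ell(x,o)}\nu(do)$, where
\begin{equation}\label{eq:lik}
\ell(x,o)=\delta x^\top\beta^\circ-\Lambda_0(w)e^{x^\top\beta^\circ},
\end{equation}
$\nu(dw,1)=\Pp(C\ge w)\,d\Lambda_0(w)$ and $\nu(dw,0)=dF_C(w)$. The measure $\nu$ may be arbitrarily rough, but it cancels when outcomes are permuted among subjects. What remains involves only $\beta^\circ$ and the cumulative hazard.

\subsection{Model-based permutation after variable selection}

Choose $L\ge\log(np)$ and let $m=\lceil\log\log n\rceil$. Form $N=\lfloor n(m-1)/m^2\rfloor$ disjoint blocks of $m$ subjects, without looking at the data. Put $n_1=Nm$. The other $n_0=n-n_1\ge n/m$ subjects form a pilot sample. This division plays no part in the selection, which uses all subjects.

\paragraph{Plug-in model.}
On the pilot sample, let $\hat\beta$ minimize $\mathcal L(\beta)+\gamma\|\beta\|_1$. Here $\mathcal L$ is the negative log partial likelihood divided by $n_0$, and $\gamma=m\sqrt{L/n_0}$. Let $\hat\Lambda$ be the pilot Breslow estimator at $\hat\beta$, and let $\hat\ell$ be \eqref{eq:lik} evaluated at $(\hat\beta,\hat\Lambda)$. Cut the time axis into \emph{bins} at every $\lceil\sqrt{n/L}\rceil$-th pilot event time.

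Let $\G$ be generated by the pilot sample, the seed, all covariates, and the unordered outcomes in each block. An \emph{arrangement} $a=(a_i)_{i\in b}$ assigns the outcomes of block $b$ to its subjects. The observed arrangement is $A_b$. For a function $g(x,o)$, write $g_b(a)=\sum_{i\in b}g(X_i,a_i)$. By \eqref{eq:lik}, the $A_b$ are independent given $\G$, with laws $P_b(a)\propto e^{\ell_b(a)}$ on the distinct arrangements. The plug-in laws are $Q_b(a)\propto e^{\hat\ell_b(a)}$. We write $P_bf$ and $Q_bf$ for expectations.

\paragraph{Weights.}
Let $\mathcal T$ consist of the functions
\[
g(x,o)=v^\top x\,\{\delta-\hat\Lambda(w)e^{x^\top\hat\beta}\}+f(w)e^{x^\top\hat\beta},
\]
where $\|v\|_2\le1$, $\|v\|_1\le n^{1/4}/L$, and $f$ is constant on bins with $|f|\le1$. Choose functions $\Psi_b$ of the arrangement that minimize $\hat\sigma^2=n_1^{-1}\sum_bQ_b\Psi_b^2$ subject to
\begin{equation}\label{eq:prog}
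Q_b\Psi_b=0,\qquad |\Psi_b|\le m^2,\qquad
\Bigl|\frac1{n_1}\sum_bQ_b(\Psi_bg_b)-v_j\Bigr|\le\kappa\quad\text{for all such }(v,f),
\end{equation}
where $\kappa=n^{-1/4}L^{1/2}$. This strictly convex program is determined by $\G$. If it is infeasible, we report the whole real line. Otherwise define
\[
\check\beta_j=\hat\beta_j+\frac1{n_1}\sum_b\Psi_b(A_b),\qquad
\se=\frac{\hat\sigma}{\sqrt{n_1}},\qquad
\xi_b=\frac{\Psi_b}{\hat\sigma\sqrt{n_1}}.
\]

\paragraph{Algorithm 1: Repeating the selection along a permutation path.}
\begin{enumerate}
\item Independently for each block with $\xi_b(A_b)\ne0$, draw an exponential time $E_b$ with rate $|\xi_b(A_b)|$. Independently draw $A_b'$ from the arrangements at which $\xi_b$ has the opposite sign, with probabilities proportional to $|\xi_b|Q_b$.
\item For $u\in\mathbb R$, put $A_b(u)=A_b'$ if $\xi_b(A_b)<0$ and $u\ge E_b$, or if $\xi_b(A_b)>0$ and $u<-E_b$. In all other cases put $A_b(u)=A_b$.
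\item Draw $V$ uniformly on $[0,m]$, independently of everything else.
\item For $u\in[-V,m-V]$, apply the selection rule to the data with arrangements $A_b(u)$, keeping the pilot sample and the seed unchanged. Let $\mathcal S$ be the set of $u$ for which $j$ is selected.
\end{enumerate}
The path passes through the observed data at $u=0$. It is piecewise constant, so one rerun per jump determines $\mathcal S$ exactly.

\subsection{Confidence intervals}

Let $\phi$, $\Phi$ and $z_a$ denote the standard normal density, distribution function and $a$-quantile. Define
\[
F(t)=\frac{\int_{\mathcal S\cap(-\infty,0]}\phi\{u+(\check\beta_j-t)/\se\}\,du}
{\int_{\mathcal S}\phi\{u+(\check\beta_j-t)/\se\}\,du}.
\]
On $S$, the set $\mathcal S$ contains a neighborhood of zero almost surely. Hence $F$ decreases continuously and strictly from one to zero. Solve $F(t)=1-\alpha/2$ and $F(t)=\alpha/2$, and project both solutions onto $[\check\beta_j-3\sqrt L\,\se,\ \check\beta_j+3\sqrt L\,\se]$. This gives $\mathrm{CI}_j=[\underline\beta_j,\overline\beta_j]$.

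\section{Theoretical justification}\label{sec:theory}

The law, the rule, $p$ and $L$ may all depend on $n$. For a fixed constant $K$, consider the following conditions.
\begin{enumerate}
\item[(A1)] Almost surely, $\|X\|_\infty\le K$, $|\eta|\le K$ and $\Pp(C\ge\tau\mid X)\ge K^{-1}$. Moreover, $K^{-1}\le\Lambda_0(\tau)\le K$ and $K^{-1}I\preceq\operatorname{Cov}(X)\preceq\E XX^\top\preceq KI$.
\item[(A2)] $C$ is independent of $(X,T)$.
\item[(A3)] $sL^3\le\sqrt n$, where $s=\max(1,\|\beta^\circ\|_0)$.
\end{enumerate}
In Sections~\ref{sec:cov} and~\ref{sec:len}, $c$ denotes positive constants depending only on $K$, and $n$ exceeds a threshold depending only on $K$. We write $x\lesssim y$ or $x=\tO(y)$ if $|x|\le m^cy$. Every power of $m$ is negligible compared with every positive power of $L$. An event holds \emph{with high probability} if its complement has probability at most $ce^{-2L}$.

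\subsection{Conditional coverage for arbitrary selection rules}\label{sec:cov}

\begin{theorem}[Conditional coverage]\label{thm:cov}
Assume (A1)--(A3). For every selection rule,
\[
\Pp(\beta_j^\circ>\overline\beta_j,\ S)\le(\alpha/2+m^cL^{-1/2})\,\Pp(S)+ce^{-2L},
\]
and the same bound holds for $\Pp(\beta_j^\circ<\underline\beta_j,\ S)$. In particular,
\[
\Pp(\beta_j^\circ\in\mathrm{CI}_j\mid j\in\widehat M)\ge1-\alpha-o(1),
\]
uniformly over these laws and over all rules with $\Pp(j\in\widehat M)\ge e^{-L}$.
\end{theorem}

Summing over $j$ shows that the expected number of reported intervals that miss is at most $\{\alpha+o(1)\}\E|\widehat M|+o(1)$. This needs no lower bound on the selection probabilities.

The proof conditions on the entire path, so that only the position of the observed data on it remains random. The first lemma gives the law of this position exactly. Whenever \eqref{eq:prog} is feasible, put $D_b=\log(P_b/Q_b)$ and $\Gamma_b(t)=A_b(t-V)$ for $0\le t\le m$, and let $\Gamma=(\Gamma_b)_b$.

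\begin{lemma}[Position on the path]\label{lem:exact}
Under (A2), the conditional density of $V$ given $(\G,\Gamma)$ is
\[
f_\Gamma(v)\propto\exp\Bigl\{\sum_bD_b(\Gamma_b(v))-\int_0^v\sum_b\xi_b(\Gamma_b(t))\,dt\Bigr\},\qquad 0\le v\le m.
\]
\end{lemma}

\begin{proof}
Given $\G$ and $V=v$, the $\Gamma_b$ are independent. Consider one block and drop its index. Write $\xi^\pm$ for the positive and negative parts of $\xi$. Since $Q\xi=0$, we have $Q\xi^+=Q\xi^-=:\mu$.

The path is constantly equal to $a$ with probability
\[
P(a)e^{-v\xi^+(a)-(m-v)\xi^-(a)}=Q(a)e^{-m\xi^-(a)}\,e^{D(a)-v\xi(a)}.
\]
Otherwise it jumps once, at some time $t$, from $a$ to $a'$ with $\xi(a)<0<\xi(a')$. The density of such a path is
\begin{align*}
&P(a)|\xi(a)|e^{-|\xi(a)|(t-v)}\,Q(a')\xi(a')/\mu &&\text{if }v<t,\\
&P(a')\xi(a')e^{-\xi(a')(v-t)}\,Q(a)|\xi(a)|/\mu &&\text{if }v>t.
\end{align*}
Both expressions equal $Q(a)Q(a')|\xi(a)|\xi(a')/\mu$ times $\exp\{D(\Gamma(v))-\int_t^v\xi(\Gamma)\}$. Thus every path has density $\exp\{D(\Gamma(v))-\int_0^v\xi(\Gamma)\}$ times a factor free of $v$. Multiply over blocks and apply Bayes' formula.
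\end{proof}

Put $\Delta=\beta^\circ-\hat\beta$, $h=\Lambda_0-\hat\Lambda$, $\epsilon_i=|X_i^\top\Delta|+\|h\|_\infty$ and $r=n^{-1/4}/L$.

\begin{lemma}[Plug-in accuracy]\label{lem:pilot}
Assume (A1)--(A3). With high probability,
\[
\|\Delta\|_2+\|h\|_\infty\lesssim r,\qquad
\|\Delta\|_1\lesssim L^{-5/2},\qquad
\sum_b\sum_{i\in b}\epsilon_i^2\lesssim nr^2,
\]
and the oscillation of $h$ on every bin is $\tO\{(nL)^{-1/2}\}$.
\end{lemma}

\begin{proof}
\emph{(i) Coefficients.} This is the usual Cox--Lasso argument. Each coordinate of $n_0\nabla\mathcal L(\beta^\circ)$ is a sum of at most $n_0$ martingale differences bounded by $2K$, so
\[
\Pp\{\|\nabla\mathcal L(\beta^\circ)\|_\infty>2Kx\}\le2pe^{-n_0x^2/2}
\]
(Huang et al., 2013, Lemma 3.3). Thus $\|\nabla\mathcal L(\beta^\circ)\|_\infty\le\gamma/2$ with high probability.

By Hoeffding's inequality, with high probability at least $cn_0$ pilot subjects have events and at least $cn_0$ have $W\ge\tau$. Also, the sample covariance of the latter group is entrywise within $c\sqrt{L/n_0}$ of $\operatorname{Cov}(X\mid W\ge\tau)\succeq cI$. This group belongs to every risk set, and relative risks are bounded above and below when $\|\beta-\beta^\circ\|_1\le1$. For such $\beta$ and all $v$,
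\[
v^\top\nabla^2\mathcal L(\beta)v\ge c\|v\|_2^2-c^{-1}\sqrt{L/n_0}\,\|v\|_1^2 .
\]
Take $v=-t\Delta$, with $t\le1$ maximal subject to $\|v\|_1\le1$. By convexity, the penalized objective is no larger at $\beta^\circ+v$ than at $\beta^\circ$. With $M^\circ$ the true support, this gives
\[
0\le\mathcal L(\beta^\circ+v)-\mathcal L(\beta^\circ)-v^\top\nabla\mathcal L(\beta^\circ)
\le2\gamma\|v_{M^\circ}\|_1-\tfrac12\gamma\|v\|_1 .
\]
Hence $\|v\|_1\le4\sqrt s\|v\|_2$. Since $s\sqrt{L/n_0}\to0$, the Hessian bound yields $\|v\|_2\le c\gamma\sqrt s\lesssim r$ and $\|v\|_1\le c\gamma s\lesssim L^{-5/2}$. In particular $t=1$.

\emph{(ii) Breslow estimator.} The pilot Gram matrix is entrywise within $c\sqrt{L/n_0}$ of $\E XX^\top$ with high probability. The pilot average of $(X_i^\top\Delta)^2$ is therefore $\tO(r^2)$. Replacing $\hat\beta$ by $\beta^\circ$ in the averaged Breslow denominator thus costs $\tO(r)$.

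The resulting denominator and the averaged counting process are monotone. Hoeffding's inequality on a grid of quantiles shows that both are uniformly within $c\sqrt{L/n_0}\lesssim r$ of their means. The mean denominator is monotone and bounded below on $[0,\tau]$. Integration by parts gives $\|h\|_\infty\lesssim r$.

\emph{(iii) Subjects in blocks.} Given the pilot, the variables $(X_i^\top\Delta)^2$ are independent, are at most one, and have mean at most $K\|\Delta\|_2^2$. Bernstein's inequality bounds their sum by $\tO(nr^2+L)$, and $L\le nr^2$ by (A3).

\emph{(iv) Bins.} Let $k=\lceil\sqrt{n/L}\rceil\ge L^{5/2}$. The jumps of $\hat\Lambda$ are at most $c/n_0$, so it varies by at most $ck/n_0$ on a bin. Divide $[0,\tau]$ into deterministic intervals of $\Lambda_0$-mass $ck/n_0$, with $c$ large, and one remainder. By Chernoff's inequality, with high probability every full interval contains at least $k$ pilot events, and hence a cut point. Thus $\Lambda_0$ also varies by $O(k/n_0)=\tO\{(nL)^{-1/2}\}$ on a bin.
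\end{proof}

\begin{lemma}[Normal approximation with relative error]\label{lem:normal}
Assume (A1)--(A3), and let $Z=(\check\beta_j-\beta_j^\circ)/\se$. Condition on a value of $\G$ for which \eqref{eq:prog} is feasible and the conclusions of Lemma~\ref{lem:pilot} hold. With high probability, $|Z|<3\sqrt L$ and
\[
\sup_{-V\le u\le m-V}\Bigl|\log\frac{f_\Gamma(V+u)}{f_\Gamma(V)}-\log\frac{\phi(Z+u)}{\phi(Z)}\Bigr|\lesssim L^{-1/2}.
\]
Moreover, $Z\Rightarrow N(0,1)$, uniformly over such values of $\G$.
\end{lemma}

\begin{proof}
\emph{(i) Sizes.} Take $v=e_j$ and $f=0$ in \eqref{eq:prog}. The Cauchy--Schwarz inequality gives $\hat\sigma^2\ge c/m$. Hence $\|\xi_b\|_\infty\lesssim n^{-1/2}$ and $1/\se\lesssim\sqrt n$, while $\sum_bQ_b\xi_b^2=1$.

The function $D_b$ equals $(\ell-\hat\ell)_b$ plus a constant, and $Q_be^{D_b}=1$. Therefore $\|D_b\|_\infty\le c\sum_{i\in b}\epsilon_i$. For $\omega_b=\|D_b\|_\infty+\|\xi_b\|_\infty$, we obtain
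\begin{equation}\label{eq:omega}
\max_b\omega_b\lesssim L^{-5/2},\qquad n^{-1/2}\sum_b\omega_b^2\lesssim L^{-2}.
\end{equation}

\emph{(ii) Removal of the nuisance parameters.} Taylor expansion gives, uniformly in $o$,
\[
(\ell-\hat\ell)(X_i,o)=X_i^\top\Delta\,\{\delta-\hat\Lambda(w)e^{X_i^\top\hat\beta}\}-h(w)e^{X_i^\top\hat\beta}+O(\epsilon_i^2).
\]
On each bin, replace $h$ by one of its values there. By Lemma~\ref{lem:pilot}, the leading terms then equal a multiple $\tO(r)$ of a member of $\mathcal T$. With $\theta=\Delta_j/\se$, constraint \eqref{eq:prog} gives
\begin{equation}\label{eq:drift}
\sum_bQ_b(\xi_bD_b)=\theta+\tO\bigl[\sqrt n\{r\kappa+r^2+(nL)^{-1/2}\}\bigr]=\theta+\tO(L^{-1/2}).
\end{equation}

\emph{(iii) Increments along the path.} Take either $\zeta_b=D_b$ for all $b$, or $\zeta_b=\xi_b$ for all $b$. We claim that, with high probability,
\begin{equation}\label{eq:incr}
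\sup_{|u|\le m}\Bigl|\sum_b\{\zeta_b(A_b(u))-\zeta_b(A_b)\}-u\sum_bQ_b(\xi_b\zeta_b)\Bigr|\lesssim L^{-1/2}.
\end{equation}
For $u\ge0$, the mean of the $b$th increment is
\[
\sum_{a,a'}P_b(a)\{1-e^{-u\xi_b^-(a)}\}\,\frac{Q_b(a')\xi_b^+(a')}{Q_b\xi_b^+}\,\{\zeta_b(a')-\zeta_b(a)\},
\]
interpreted as zero if $\xi_b\equiv0$. The product of the first two factors is $uQ_b(a)\xi_b^-(a)\{1+\tO(\omega_b)\}$. The mean is therefore $uQ_b(\xi_b\zeta_b)+\tO(n^{-1/2}\omega_b^2)$, and by \eqref{eq:omega} these errors sum to $\tO(L^{-2})$.

Each block jumps with probability $\tO(n^{-1/2})$, so the variances also sum to $\tO(L^{-2})$. At a fixed $u$, Bernstein's inequality gives a deviation
\[
\tO\bigl(\sqrt{L\cdot L^{-2}}+L\cdot L^{-5/2}\bigr)=\tO(L^{-1/2})
\]
outside probability $2e^{-3L}$. Apply this on a grid of spacing $m/n$, separately to the positive and negative parts of the increments. Each of these two sums is monotone in $u$, and its mean is Lipschitz with constant $\tO(\sqrt n)$. This proves \eqref{eq:incr} for $u\ge0$. The case $u\le0$ is symmetric.

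\emph{(iv) Conclusion.} Let $G=\sum_b\xi_b(A_b)$, so that $Z=G-\theta$. Lemma~\ref{lem:exact}, \eqref{eq:drift} and \eqref{eq:incr} give
\[
\log\frac{f_\Gamma(V+u)}{f_\Gamma(V)}=\theta u-\int_0^u(G+t)\,dt+\tO(L^{-1/2})=-Zu-\frac{u^2}2+\tO(L^{-1/2}).
\]
Finally, $G$ is a sum of independent terms of size $\tO(n^{-1/2})$. By \eqref{eq:omega} and \eqref{eq:drift}, its mean is $\sum_bQ_b(\xi_be^{D_b})=\theta+o(1)$ and its variance is $1+o(1)$. Bernstein's inequality and Lindeberg's theorem give the assertions about $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
If \eqref{eq:prog} is infeasible, the interval covers. Suppose it is feasible. The set $\mathcal S+V$ of positions at which $j$ is selected is determined by $(\G,\Gamma)$, and $S$ occurs exactly when $V$ lies in this set. By Lemma~\ref{lem:exact},
\[
F^\circ=\frac{\int_{\mathcal S\cap(-\infty,0]}f_\Gamma(V+u)\,du}{\int_{\mathcal S}f_\Gamma(V+u)\,du}
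\]
is exactly uniform given $\G$, $\Gamma$ and $S$.

By Lemmas~\ref{lem:pilot} and~\ref{lem:normal}, outside an event of probability $ce^{-2L}$ the integrands in $F^\circ$ and $F(\beta_j^\circ)$ are proportional up to a factor $1+\tO(L^{-1/2})$. Then $|F(\beta_j^\circ)-F^\circ|\lesssim L^{-1/2}$, whatever the set $\mathcal S$ is. Also $|Z|<3\sqrt L$, so projecting the endpoints does not affect coverage. The two kinds of error are thus $F(\beta_j^\circ)<\alpha/2$ and $F(\beta_j^\circ)>1-\alpha/2$, and the bounds follow.
\end{proof}

\subsection{Interval length}\label{sec:len}

Call a square-integrable function $\psi(X,O)$ a \emph{permutation influence function} for $\beta_j^\circ$ if
\begin{equation}\label{eq:if}
\E(\psi\mid X)=0,\qquad \E(\psi\mid O)=0,\qquad \E(\psi e^\eta\mid U)=0,\qquad \E(\psi XR)=e_j .
\end{equation}
Section~\ref{sec:ex} gives explicit examples. The procedure does not need to know $\psi$.

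\begin{theorem}[Exact coverage and length]\label{thm:len}
Assume (A1)--(A3), and suppose that \eqref{eq:if} has a solution with $|\psi|\le K$.
\begin{enumerate}
\item[(a)] With high probability, \eqref{eq:prog} is feasible and $\hat\sigma^2\le\E\psi^2+o(1)$. If $\Pp(S)\ge e^{-L}$, the conditional coverage tends to $1-\alpha$, and the length is $O_p(\sqrt{L/n})$ given $S$.
\item[(b)] If $\liminf\Pp(S)>0$, the length is $O_p(n^{-1/2})$ given $S$.
\item[(c)] If $\Pp(S)\to1$, the endpoints are $\check\beta_j\pm\{z_{1-\alpha/2}+o_p(1)\}\se$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) A candidate weight.} Let $\rho$ be the density of $(X,O)$ with respect to the product of its marginals. By \eqref{eq:lik}, it is bounded above and below, and $P_b(a)\propto\prod_{i\in b}\rho(X_i,a_i)$. The function $\varphi=\psi\rho$ integrates to zero against either marginal. Define
\[
H\{(x,o),(x',o')\}=\frac{\varphi(x,o)+\varphi(x',o')-\varphi(x,o')-\varphi(x',o)}{\rho(x,o)\rho(x',o')}.
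\]
This kernel is bounded and symmetric, and its expectation over one observation is $\psi$ at the other. Put
\[
\Psi_b^\circ(a)=\frac1{m-1}\sum_{i<k,\ i,k\in b}H\{(X_i,a_i),(X_k,a_k)\}.
\]
Exchanging $a_i$ and $a_k$ changes the sign of $P_b(a)$ times the $(i,k)$ summand. Hence $P_b\Psi_b^\circ=0$. Moreover $|\Psi_b^\circ|\le cm$, and the Hoeffding decomposition gives, for fixed $g$,
\begin{equation}\label{eq:hoef}
\E\{\Psi_b^\circ(A_b)g_b(A_b)\}=m\E(\psi g),\qquad \E\Psi_b^\circ(A_b)^2=m\E\psi^2+O(1).
\end{equation}
The candidate $\Psi_b=\Psi_b^\circ-Q_b\Psi_b^\circ$ satisfies the first two constraints in \eqref{eq:prog}.

\emph{(ii) Feasibility.} For $g\in\mathcal T$, let $g^\circ=v^\top XR+f(W)e^\eta$ be its version at the true parameters. Almost surely, no pilot event time lies in an interval on which $\Lambda_0$ is constant. Thus $f(W)$ is a function of $U$, and $\E(\psi g^\circ)=v_j$ given the pilot.

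We have $|g-g^\circ|(X_i,o)\le c\epsilon_i(1+|v^\top X_i|)$ and $|Q_b/P_b-1|\le c\sum_{i\in b}\epsilon_i$. Entrywise concentration of the Gram matrix gives, with high probability,
\[
\frac1{n_1}\sum_b\sum_{i\in b}(v^\top X_i)^2\le K+c\|v\|_1^2\sqrt{L/n}\le c
\]
uniformly over $\mathcal T$. By Lemma~\ref{lem:pilot} and the Cauchy--Schwarz inequality,
\[
\frac1{n_1}\sum_bQ_b(\Psi_bg_b)=\frac1{n_1}\sum_bP_b(\Psi_b^\circ g_b^\circ)+\tO(r).
\]
Given the pilot, the summands on the right are independent, with mean $mv_j$ by \eqref{eq:hoef}. They are linear in $(v,f)$. Apply Hoeffding's inequality to the $p$ unit vectors $v$ and to the at most $2^{\sqrt{nL}+1}$ sign functions $f$. With high probability, the deviation of the average from $v_j$ is uniformly
\[
\tO\bigl(n^{1/4}L^{-1}\sqrt{L/n}+n^{-1/4}L^{1/4}\bigr)=o(\kappa).
\]
Since $\tO(r)=o(\kappa)$ as well, the candidate is feasible. Hoeffding's inequality and \eqref{eq:hoef} also give
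\[
\hat\sigma^2\le\frac{1+o(1)}{n_1}\sum_bP_b\{(\Psi_b^\circ)^2\}\le\E\psi^2+o(1).
\]
Infeasibility now has probability at most $ce^{-2L}$. The proof of Theorem~\ref{thm:cov} therefore bounds the error probabilities from both sides. The length is at most $6\sqrt L\,\se$ by construction, which proves (a).

\emph{(iii) Length.} Since $Z$ is tight and $\min(V,m-V)\to_p\infty$, Lemma~\ref{lem:normal} gives $f_\Gamma(V+u)=\{1+o_p(1)\}\phi(Z+u)$ uniformly on the window. Let
\[
\pi=\Pp(S\mid\G,\Gamma)=\int_{\mathcal S}f_\Gamma(V+u)\,du .
\]

For (b), note that $\Pp(\pi<x\mid S)\le x/\Pp(S)$ and that $F^\circ$ is uniform given $S$. The masses $\pi F^\circ$ and $\pi(1-F^\circ)$ on the two sides of zero are thus bounded below in probability. Hence, with conditional probability arbitrarily close to one for a sufficiently small fixed $d>0$, both $\mathcal S\cap[d,1/d]$ and $\mathcal S\cap[-1/d,-d]$ have Lebesgue measure at least $d$. On this event, for $x>0$,
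\[
F(\check\beta_j+x\,\se)\le\frac{\int_{-\infty}^0e^{xu-u^2/2}\,du}{d\,e^{xd-1/(2d^2)}}.
\]
The right side tends to zero as $x\to\infty$. The lower endpoint is treated symmetrically.

For (c), $\Pp(S)\to1$ implies $\pi\to_p1$. The part of any compact interval not covered by $\mathcal S$ then has measure $o_p(1)$. Thus $F(\check\beta_j+x\,\se)\to_p\Phi(-x)$ for every $x$, and monotonicity of $F$ completes the proof.
\end{proof}

\subsection{The efficiency bound and the role of censoring}

Now fix $p$ and a law $P$ satisfying (A1) and (A2), and take $L=(\log n)^2$. Let $\mathcal N$ be the closed span in $L^2(P)$ of the functions
\[
a(X),\qquad f(O),\qquad h(U)e^\eta,\qquad X^{(k)}R\quad(k\ne j),
\]
where $a$, $f$ and $h$ are arbitrary square-integrable functions. Define
\[
\sigma_*^{-1}=\operatorname{dist}(X^{(j)}R,\mathcal N).
\]
If $\sigma_*<\infty$, let $\psi_*$ be $\sigma_*^2$ times the residual of $X^{(j)}R$ after projection onto $\mathcal N$. It solves \eqref{eq:if} with the smallest possible variance, namely $\sigma_*^2$. The space $\mathcal N$ contains the scores for the baseline hazard and the other coefficients. Hence $\sigma_*^2$ is at least the partial-likelihood variance.

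\begin{lemma}\label{lem:bdd}
If $\sigma_*<\infty$, then $\psi_*$ is bounded. Thus Theorem~\ref{thm:len} applies, for some $K$, with $\hat\sigma^2\le\sigma_*^2+o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\{a(X)\}$ and $\mathcal B=\{f(O)+h(U)e^\eta\}$, omitting $h$ if $\eta$ is constant. Since $\rho$ is bounded above and below, the norm on $\mathcal B$ is equivalent to $\|f\|_2+\|h\|_2$. So $\mathcal B$ is closed. The projection of $g$ onto $\mathcal B$ has
\[
h(U)=\frac{\E\{\operatorname{Cov}(g,e^\eta\mid O)\mid U\}}{\E\{\operatorname{Var}(e^\eta\mid O)\mid U\}},\qquad f(O)=\E\{g-h(U)e^\eta\mid O\}.
\]
The denominator is bounded below, so this projection preserves boundedness.

On $\mathcal B$, the map $\E(\cdot\mid X)$ is an integral operator in $(f,h)$ with bounded kernels. It is therefore compact and takes values in $L^\infty$. The sum of two closed subspaces is closed when the product of their projections is compact (Bickel et al., 1993, Appendix A.4). Hence $\mathcal A+\mathcal B$ is closed, and it remains so after adding the finitely many $X^{(k)}R$.

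The residual thus has the form $g-a-b$, with $a\in\mathcal A$, $b\in\mathcal B$, and $g=v^\top XR$ bounded. Orthogonality to $\mathcal A$ gives $a=\E(g-b\mid X)$, which is bounded. Orthogonality to $\mathcal B$ shows that $b$ is the projection of $g-a$, which is also bounded.
\end{proof}

\begin{theorem}[Efficiency bound]\label{thm:low}
Suppose in addition that $F_C$ is continuous and $\Lambda_0(t)>0$ for $t>0$. Let $\mathcal P$ be the class of laws satisfying (A1) and (A2) with constant $2K$, and let $0<\alpha_0<1$.
\begin{enumerate}
\item[(a)] For every $0<\sigma<\sigma_*$, there is a sequence of deterministic selection rules with $P(S)\to1$ and the following property. If a possibly randomized upper confidence limit $B_n$ satisfies
\begin{equation}\label{eq:valid}
\limsup_n\ \sup_{P'\in\mathcal P:\ P'(S)\ge e^{-L}}P'\{B_n<\beta_j(P')\mid S\}\le\alpha_0,
\end{equation}
then, for every $t>0$,
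\begin{equation}\label{eq:lower}
\liminf_nP(B_n\ge\beta_j^\circ+t/\sqrt n)\ge\Phi(z_{1-\alpha_0}-t/\sigma).
\end{equation}
The symmetric statement holds for lower limits.
\item[(b)] Suppose that $F_C$ is also strictly increasing on $[0,\tau]$, and drop (A2) from the definition of $\mathcal P$. Then the assertion of (a) holds for every finite $\sigma>0$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:cov}, $\overline\beta_j$ satisfies \eqref{eq:valid} with $\alpha_0=\alpha/2$ for every rule. If $\sigma_*<\infty$ and $P(S)\to1$, then Theorem~\ref{thm:len}(c) and Lemmas~\ref{lem:normal} and~\ref{lem:bdd} give
\[
\limsup_nP(\overline\beta_j\ge\beta_j^\circ+t/\sqrt n\mid S)\le\Phi(z_{1-\alpha/2}-t/\sigma_*).
\]
The bound is therefore attained. If $\sigma_*=\infty$, or in case (b), no method that is valid for all rules has a root-$n$ length guarantee over the rules with $P(S)\to1$.

\begin{proof}
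We construct a rule that forces every valid method to be valid conditionally on the numbers of events and censorings in given time intervals.

\emph{(i) A local alternative.} Polynomials vanishing at zero are dense in $L^2(U)$, because $U$ is bounded and $P(U=0)=0$. We can therefore find a bounded function
\[
\chi=v^\top XR+\delta h'(U)-h(U)e^\eta+a(X)+f(O),\qquad v_j=1,\quad\|\chi\|_2<1/\sigma .
\]
Here $h$ is such a polynomial, $a$ and $f$ are bounded and centered, and $f$ is constant on each of finitely many \emph{cells} $1,\dots,J$. Each cell has positive probability and consists of a time interval and a value of $\delta$.

Let $P_n\in\mathcal P$ have coefficient $\beta^\circ+tv/\sqrt n$, baseline $\Lambda_n=\Lambda_0+th(\Lambda_0)/\sqrt n$, covariate law $(1+ta/\sqrt n)P_X$, and censoring law $F_C$. Let $\widetilde P_n$ be proportional to $(1+tf/\sqrt n)P_n$. This law need not belong to $\mathcal P$. Uniformly,
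\[
d\widetilde P_n/dP=1+t\chi/\sqrt n+O(1/n).
\]
The log likelihood ratio of the $n$ observations thus converges under $P$ to $N(-t^2\|\chi\|_2^2/2,\ t^2\|\chi\|_2^2)$. Put $\mathcal E=\{B_n<\beta_j^\circ+t/\sqrt n\}$. By the Neyman--Pearson lemma, \eqref{eq:lower} follows once we show that $\widetilde P_n(\mathcal E)\le\alpha_0+o(1)$.

\emph{(ii) The rule.} Let $q\ge e^{n^2}$ be prime. Map each cell onto $[0,1]$, by an affine function of $\Lambda_0(W)$ for events and of $F_C(W)$ for censorings. Let $(y_i,z_i)\in\mathbb F_q^2$ be the first two base-$q$ digits of the image of observation $i$. Let $\mathbf N=(N_1,\dots,N_J)$ be the cell counts.

Select $j$ if, in every nonempty cell $l$, the $y_i$ are distinct and the polynomial interpolating the points $(y_i,z_i)$ has a nonzero coefficient of degree $N_l-1$. For independent uniform digits, this fails with probability at most $n^2/q$. Under $P$ and $\widetilde P_n$, the image of an observation within its cell has density bounded by a constant $c_0$. Selection then fails with probability at most $c_0^nn^2/q\to0$.

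\emph{(iii) Hidden counts.} Fix nonnegative integers $\mathbf k=(k_1,\dots,k_J)$ with sum $n$. For each cell choose a polynomial $g_l$ over $\mathbb F_q$ of degree less than $k_l$, with $g_l=0$ if $k_l=0$. Define $P_{n,g}$ from $P_n$ by multiplying $d\Lambda_n$ on event cells, and $dF_C$ on censoring cells, by $q\mathbf 1\{z=g_l(y)\}$.

This multiplier averages to one on each interval with fixed $y$. Hence $\Lambda_n$ and $F_C$ remain continuous and change by $O(1/q)$ in supremum norm. It follows that $P_{n,g}\in\mathcal P$ has the same coefficient as $P_n$, and that on cell $l$
\[
dP_{n,g}/dP_n=q\mathbf 1\{z=g_l(y)\}\{1+O(1/q)\}.
\]

Under $P_{n,g}$, selection requires $N_l\le k_l$ for every $l$, and therefore $\mathbf N=\mathbf k$. Conversely, on $S\cap\{\mathbf N=\mathbf k\}$, exactly one of the $q^n$ choices of $g$ fits the data. Averaging over $g$ gives, uniformly over events $\mathcal F$,
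\begin{equation}\label{eq:mix}
q^{-n}\sum_gP_{n,g}(\mathcal F\cap S)=\{1+O(n/q)\}\,P_n(\mathcal F\cap S,\ \mathbf N=\mathbf k).
\end{equation}

\emph{(iv) Transfer of coverage.} By \eqref{eq:valid}, every $P_{n,g}$ satisfies
\[
P_{n,g}(\mathcal E\cap S)\le\{\alpha_0+o(1)\}P_{n,g}(S)+e^{-L}.
\]
Equation \eqref{eq:mix} then gives, uniformly in $\mathbf k$,
\[
P_n(\mathcal E\cap S,\ \mathbf N=\mathbf k)\le\{\alpha_0+o(1)\}P_n(\mathbf N=\mathbf k)+2e^{-L}.
\]
The likelihood ratio of the sample under $\widetilde P_n$ relative to $P_n$ is a function $\lambda(\mathbf N)$ of the counts. Its mean under $\widetilde P_n$ is $\{1+O(1/n)\}^n=O(1)$. Multiply the last display by $\lambda(\mathbf k)$ and sum over the $\mathbf k$ with $\lambda(\mathbf k)\le n$. We obtain
\[
\widetilde P_n(\mathcal E)\le\alpha_0+o(1)+2n(n+1)^Je^{-L}+\widetilde P_n\{\lambda(\mathbf N)>n\}+\widetilde P_n(S^c)=\alpha_0+o(1).
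\]
This proves (a) for upper limits. Replacing $t$ by $-t$ treats lower limits.

\emph{(v) Covariate-dependent censoring.} For (b), take $v=e_j$ and $h=a=0$. Give $P_n$ the conditional censoring law
\[
\{1+t\,b(x,F_C(w))/\sqrt n\}\,dF_C(w),
\]
where $b$ is bounded, is uniformly Lipschitz in its second argument, and satisfies $\int_0^1b(x,u)\,du=0$. This adds to $\chi$ the bounded score
\[
(1-\delta)\,b(X,F_C(W))-\frac{\delta}{1-F_C(W)}\int_0^{F_C(W)}b(X,u)\,du .
\]
On $\{\delta=1\}$, the variable $F_C(W)$ determines $W$ and lies in $(0,F_C(\tau)]$, where $F_C(\tau)<1$. On this range $b$ can be any polynomial in $u$ whose coefficients are bounded functions of $x$, since its integral can be corrected on the rest of $[0,1]$. These scores therefore approximate $-X^{(j)}R$ arbitrarily well in $L^2$ on $\{\delta=1\}$.

On $\{\delta=0\}$, the remainder can be cancelled arbitrarily well by a step function $f$ on rectangles in $(x,w)$. Use these rectangles as censoring cells, with one further cell for all events, and center $f$. Then $\|\chi\|_2$ is as small as desired. Steps (ii)--(iv) apply as before, after renormalizing each conditional censoring law in (iii) by a factor $1+O(1/q)$.
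\end{proof}

\section{Examples}\label{sec:ex}

\subsection{High-dimensional models with random censoring}

Let $\pi_\delta=\Pp(\delta=1\mid X,W)$ and $\upsilon=\pi_\delta(1-\pi_\delta)$. With $0/0=0$, put
\[
\bar X=\frac{\E(\upsilon X\mid W)}{\E(\upsilon\mid W)},\qquad \mathcal I=\E\{\upsilon(X-\bar X)(X-\bar X)^\top\}.
\]
Suppose that $\mathcal I$ is invertible, which requires event and censoring times to overlap, and that $|e_j^\top\mathcal I^{-1}X|\le K/2$. Then
\[
\psi=e_j^\top\mathcal I^{-1}(X-\bar X)(\delta-\pi_\delta)
\]
is bounded by $K$ and orthogonal to every function of $(X,W)$. Also $\E(\psi\delta\mid W)=0$ and $\E(\psi XR)=\E(\psi X\delta)=e_j$. Thus Theorem~\ref{thm:len} applies, with no sparsity condition on $\mathcal I^{-1}$.

\subsection{An inactive covariate}

Suppose that $\beta_j^\circ=0$, and that $X^{(j)}$ is an affine function of the other covariates plus an independent centered error $\varepsilon$. Then $\psi=\varepsilon R/(\E\varepsilon^2\,\E R^2)$ solves \eqref{eq:if}. It is a linear combination of Cox scores, so it is also the classical efficient influence function. Here $\sigma_*^2$ equals the partial-likelihood variance.

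\subsection{Two groups}

Let $X\in\{0,1\}$ and $\beta^\circ\ne0$, and let $\Lambda_0$ be strictly increasing on $[0,\tau]$. Then $\mathcal N$ is spanned by the functions of $(X,U)$ and the functions of $O$, and $XR-X\delta\in\mathcal N$. Put $p_{xd}(W)=\Pp(X=x,\delta=d\mid W)$. Projecting $X\delta$ within each $2\times2$ table gives
\[
\sigma_*^{-2}=\E\Bigl[\Bigl\{\sum_{x,d\in\{0,1\}}\frac1{p_{xd}(W)}\Bigr\}^{-1}\Bigr],
\]
where the integrand is zero if any entry vanishes. This is the information about a common log odds ratio when events are compared with subjects censored at the same time.

Without censoring before $\tau$, we have $\sigma_*=\infty$, although the partial-likelihood variance is finite. Independent censoring that overlaps the event times makes $\sigma_*$ finite. Censoring can help because it also limits what the selection rule sees.

\section{Discussion}\label{sec:disc}

Under (A1)--(A3), selection-conditional inference for a Cox coefficient requires no analysis of the selection algorithm. In particular, it is unnecessary to show that cross-validation or AIC recovers the support. The plug-in model need not approximate the law of the whole sample. It need only be accurate for the roughly $\sqrt n$ blocks that change along the path.

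The two censoring settings treated together by Schemet et al.\ (2026a) behave differently once selection is unrestricted. Under covariate-independent censoring, no censoring plug-in is needed. Under covariate-dependent censoring, a uniformly consistent plug-in, as in their Condition (C8), is not enough for root-$n$ length. Indeed, all conditional censoring distribution functions used in Theorem~\ref{thm:low}(b) are within $O(n^{-1/2})$ of one known function.

The results have several limitations. The intervals are randomized, the proved rate for the coverage error is slow, and we have not studied small-sample performance. The Cox model must be correctly specified. The lower bound concerns fixed dimension and does not cover censoring laws with an atom, such as administrative censoring at exactly $\tau$. It uses an artificial rule and rough nuisance functions, so it does not exclude shorter intervals for a particular algorithm or under smoothness assumptions. Whether the partial-likelihood variance can be attained for all rules that use the times only through their ranks remains open.

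\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} 79.

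Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hjort, N. L. (1985). Bootstrapping Cox's regression model. Technical report, Stanford University.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73.

Le Duy, V. N. and Takeuchi, I. (2022). More powerful conditional selective inference for generalized lasso by parametric programming. \emph{J. Mach. Learn. Res.} 23.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.

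Leeb, H. and P\"otscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? \emph{Ann. Statist.} 34.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62.

Liu, K., Markovic, J. and Tibshirani, R. (2018). More powerful post-selection inference, with application to the Lasso. arXiv:1801.09037.

Liu, S., Markovic-Voronov, J. and Taylor, J. (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504.

Markovic, J., Taylor, J. and Taylor, J. (2019). Inference after black box selection. arXiv:1901.09973.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. \emph{Ann. Statist.} 45.

Panigrahi, S. (2023). Carving model-free inference. \emph{Ann. Statist.} 51.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

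Schemet, L., Groll, A. and Friedrich-Welz, S. (2026a). Model-based bootstrap inference for Cox models after Lasso selection. arXiv:2608.18893.

Schemet, L., Groll, A. and Friedrich-Welz, S. (2026b). Selection instability and coefficient uncertainty in Cox modelling after Lasso selection. arXiv:2611.04765.

Shamir, A. (1979). How to share a secret. \emph{Commun. ACM} 22.

Taylor, J. and Tibshirani, R. (2018). Post-selection inference for $\ell_1$-penalized likelihood models. \emph{Canad. J. Statist.} 46.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46.

Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. \emph{Stat. Med.} 16.

Van Lancker, K., Dukes, O. and Vansteelandt, S. (2021). Ensuring valid inference for hazard ratios after variable selection. arXiv:2112.00172.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. \emph{Statist. Sinica} 31.

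\endgroup
\end{document}
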